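\documentclass{amsart}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{question}{Question}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}

\title{On the local shape of marginal growth rates of matrix products}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\begin{abstract}
Let $a_n$ be the largest norm of a product of exactly $n$ matrices from a compact set of real $d\times d$ matrices with joint spectral radius $1$, where $d\geq2$. We ask which shapes the sequence $(a_n)$ can take on a single scale $N\leq n\leq 2N$. We prove that, up to constants independent of $N$, it always agrees there with the modulus of a polynomial of degree at most $d-2$. Conversely, every polynomial is the limiting shape of some such sequence along a sequence of scales. It follows that $(a_n)$ can fall below its earlier values by a power of $n$, which answers both parts of a question of Varney and Morris in the negative, but that such falls are rare and obey a Remez inequality with a sharp exponent. We also prove, with no regularity hypothesis, that the sequence belonging to any finite set of matrices is comparable to the sequence belonging to a pair.
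\end{abstract}
\maketitle

\section{Introduction and overview}

Given a compact nonempty set $\A$ of real $d\times d$ matrices, put
\[a_n:=\max_{A_1,\ldots,A_n\in\A}\|A_1\cdots A_n\|,\]
where $\|\cdot\|$ is the Euclidean operator norm. The exponential growth rate $\varrho(\A):=\lim_n a_n^{1/n}=\inf_n a_n^{1/n}$ is the \emph{joint spectral radius} of $\A$; see \cite{Ju09} for its theory and applications. When $\varrho(\A)=1$, Varney and Morris \cite{VM} call $(a_n)$ the \emph{marginal instability rate sequence} of $\A$. It measures the worst excursion at time $n$ of a linear switching system which lies on the boundary between exponential stability and exponential instability.

Earlier research has concentrated on how fast $(a_n)$ can grow. One always has $1\leq a_n=O(n^{d-1})$, and refinements of the exponent appear in \cite{CMS}. A single matrix gives growth of order $n^k$ for an integer $k$, and integer exponents also govern finite sets of integer matrices \cite{BCH,JPB}. Guglielmi and Zennaro \cite{GZ} obtained non-integer exponents from infinite sets. For finite sets the exponent $1/3$ was obtained along a subsequence by Protasov and Jungers \cite{PJ} and at every length in \cite{VM}. Recently Colbrook and Stepaniants \cite[Theorem 3.1]{CS} realised every non-negative exponent by a pair of matrices. Morris \cite{Mo22} showed that $\log a_n/\log n$ need not converge at all.

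Much less is known about how the terms of $(a_n)$ constrain one another. In the terminology of \cite{VM}, a positive sequence is \emph{weakly increasing} if $\inf_{n,m\geq 1}a_{n+m}/a_n>0$, and is \emph{weakly upper regularly varying} if $\sup_n a_{mn}/a_n<\infty$ for each $m$. Varney and Morris proved that $a_{n+1}/a_n$ is always bounded away from zero, and that the second property holds if $\A$ has a triangular form with two product bounded diagonal blocks. They showed that if the sequence of a finite set has both properties then it is comparable to the sequence of a pair, and they asked whether the two properties always hold \cite[Theorems 2--4 and Question 1]{VM}.

In this article we leave the rate of growth aside and ask about shape: \emph{if we watch $a_n$ while $n$ runs from $N$ to $2N$, and rescale both axes, which graphs can we see?} For a sequence with both of the properties above the graph is flat up to bounded factors. The bound on $a_{n+1}/a_n$, on the other hand, leaves room for arbitrarily many oscillations of arbitrary depth. The answer is that, up to bounded factors, the limiting shapes are exactly the moduli of polynomials.

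The article is organised as follows. In \S2 we reduce the study of $(a_n)$ to that of a multiplicative family of convex sets. In \S3 we prove that $(a_n)$ is polynomial on each scale (Theorem \ref{th:poly}). In \S4 we deduce that
\[\max_{n\leq N}a_n\leq C\left(\frac{N}{\#Z}\right)^{d-1}\max_{n\in Z}a_n\]
for every nonempty $Z\subseteq\{1,\ldots,N\}$, and that both regularity properties hold outside a set of integers of arbitrarily small density (Theorem \ref{th:remez}). In \S5 we remove the regularity hypotheses from the reduction to pairs (Theorem \ref{th:pairs}). In \S6 we show that every polynomial shape occurs (Theorem \ref{th:shapes}), and obtain a pair of rational matrices whose sequence has neither regularity property.

\section{Preliminaries}

\subsection{Definitions and notation}

In \S\S2--5 we fix a compact nonempty $\A\subset M_d(\R)$ with $\varrho(\A)=1$. We write $\A_n$ for the set of products of length $n$, with $\A_0=\{I\}$ and $a_0=1$, and we put $a_n^*:=\max_{m\leq n}a_m$. Besides the bounds $1\leq a_n=O(n^{d-1})$ we use two standard facts, for which see \cite{Ju09} or \cite[Propositions 2.3 and 2.7]{VM}. The joint spectral radius of a block triangular set is the largest of the joint spectral radii of its diagonal blocks; and a compact irreducible set with joint spectral radius $1$ has uniformly bounded products.

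Choose a maximal chain $\{0\}=F_0\subset F_1\subset\cdots\subset F_h=\R^d$ of $\A$-invariant subspaces. The action of $\A$ on each quotient $F_i/F_{i-1}$ is irreducible. Call the quotient \emph{critical} if this action has joint spectral radius $1$, and let $\ell$ be the number of critical quotients. Thus $1\leq\ell\leq d$.

For numbers, $x\lesssim y$ means $x\leq Cy$, and $x\simeq y$ means $x\lesssim y\lesssim x$. Unless otherwise stated the constant depends only on $\A$ and on choices made once and for all, and never on the lengths of the products involved. The word ``bounded'' is used in the same sense.

Let $\cA$ be the real algebra generated by $\A$ and $I$. A \emph{disc} is a nonempty compact convex set $K\subset\cA$ with $K=-K$. For discs $K,L$ we let $K+L$ be the Minkowski sum, $KL$ the convex hull of $\{xy\colon x\in K,y\in L\}$, and $\|K\|:=\max_{x\in K}\|x\|$. This product is associative. We write $K\lesssim L$ if $K\subseteq CL$, and $K\simeq L$ if $K\lesssim L\lesssim K$. For $x\in\cA$ we write $x\lesssim L$ if $x\in CL$. These relations survive a bounded number of sums and products. They also survive multiplication of both sides by a single element of $\cA$, however large that element is.

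\subsection{The critical part of the algebra}

By Wedderburn's principal theorem \cite[Chapter 11]{Pi} we have $\cA=\cS\oplus\cN$, where $\cN$ is the Jacobson radical and $\cS\ni I$ is a subalgebra which is a direct sum of simple algebras $\cS_j$. The projections $\sigma\colon\cA\to\cS$ and $\sigma_j\colon\cA\to\cS_j$ are homomorphisms. We have $\cN F_i\subseteq F_{i-1}$, so $\cN^d=0$. On each quotient $F_i/F_{i-1}$ one of the $\cS_j$ acts faithfully and the others act as zero. Every $\cS_j$ acts faithfully on some quotient, since its identity element is not nilpotent, and then $\|\sigma_j(x)\|$ is comparable to the norm of $x$ on that quotient.

Call $\cS_j$ critical if $\varrho(\sigma_j(\A))=1$; there are at most $\ell$ such summands. Let $e$ be the sum of their identity elements, and put
\[f:=I-e,\qquad \cB:=e\cA e,\qquad \cR:=e\cN e=\cB\cap\ker\sigma.\]
The idempotent $e$ commutes with $\cS$. It acts as the identity on the critical quotients and as zero on the others. The algebra $\cB$ has identity $e$, and inverses, exponentials and logarithms will be taken in $\cB$.

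\begin{lemma}\label{le:alg}
The following statements hold.
\begin{enumerate}[(i)]
\item There is $\theta\in(0,1)$ such that for every $P=A_1\cdots A_n\in\A_n$,
\[\|\sigma(P)\|\lesssim1,\qquad\|f\sigma(P)\|\lesssim\theta^n,\qquad\|fA_1fA_2\cdots fA_nf\|\lesssim\theta^n.\]
\item $\cR^\ell=0$.
\item For every $n\geq0$ there exist $Q_1,\ldots,Q_\ell\in\A_n$ and $g_n\in e+\cR$ such that $g_n$ is a sum of a bounded number of terms $XQ_jY$, with $X,Y\in\cA$ of bounded norm.
\end{enumerate}
\end{lemma}
\begin{proof}
Products are bounded on the critical quotients and decay exponentially on the others, which gives the first two estimates in (i). The diagonal blocks of $\{fAf\colon A\in\A\}$ are zero or are non-critical blocks of $\A$. That set therefore has joint spectral radius less than $1$, which gives the third.

The chain of spaces $eF_i$ increases strictly exactly $\ell$ times, and $\cR$ maps $eF_i$ into $eF_{i-1}$. This proves (ii).

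For (iii), let $\cS_j$ be critical, with basis $(X_i)$. Since $\varrho(\sigma_j(\A))=1$ there is $Q_j\in\A_n$ with $\|\sigma_j(Q_j)\|\geq1$. By simplicity, for every nonzero $x\in\cS_j$ the linear map $(Y_i)\mapsto\sum_iX_ixY_i$, where $Y_i\in\cS_j$, is onto $\cS_j$. By compactness these maps have uniformly bounded right inverses for $\|x\|=1$, hence for $\|x\|\geq1$. So there are bounded $Y_i\in\cS_j$ such that $\sigma(\sum_iX_iQ_jY_i)$ is the identity of $\cS_j$. Summing over the critical summands gives an element $g_n\in\cB$ with $\sigma(g_n)=e$.
\end{proof}

We fix the elements $g_n$ from now on. Note that every $g\in e+\cR$ is invertible in $\cB$, with
\begin{equation}\label{eq:inv}g^{-1}=\sum_{i=0}^{\ell-1}(e-g)^i.\end{equation}

\subsection{Two lemmas on long products}

Let $\Omega$ be the unit ball of $\cA$, let $K_n$ be the convex hull of $\A_n\cup(-\A_n)$, and put $V_n:=K_n\Omega$. Products of length at most $d^2$ span $\cA$, so $\Omega\simeq K_0+\cdots+K_{d^2}$. Since $K_nK_m=K_{n+m}$ it follows that $K_n\Omega\simeq K_n+\cdots+K_{n+d^2}\simeq\Omega K_n$, and therefore
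\begin{equation}\label{eq:V}\Omega V_n\simeq V_n\Omega=V_n,\qquad V_nV_m\simeq V_{n+m},\qquad\|V_n\|=a_n.\end{equation}
Define $W_n:=eV_ne$ and $U:=W_0$. The disc $U$ is a neighbourhood of zero in $\cB$. By Lemma \ref{le:alg} and \eqref{eq:V} we have $\sigma(W_n)\lesssim U$ and $g_n\lesssim W_n\lesssim V_n$. Nothing is lost in passing from $V_n$ to $W_n$:

\begin{lemma}\label{le:W}
For all $n,m\geq0$ we have $W_nW_m\simeq W_{n+m}$, $W_{n+1}\simeq W_n$ and $\|W_n\|\simeq a_n$.
\end{lemma}
\begin{proof}
Insert $I=e+f$ at the right-hand end of a product $A_1\cdots A_n$. In the term containing $f$ insert it again one place further to the left, and continue. This gives
\[A_1\cdots A_n=\sum_{k=0}^nA_1\cdots A_{n-k}\,eZ_k+fZ_n,\]
where $Z_0=I$ and $Z_k=A_{n-k+1}f\cdots A_nf$, so that $\|Z_k\|\lesssim\theta^k$. The $k$th summand equals $(A_1\cdots A_{n-k}g_k)\,e\,(g_k^{-1}Z_k)$. Here $A_1\cdots A_{n-k}g_k\lesssim V_n$, and $\|g_k^{-1}\|\lesssim a_k^{\ell-1}\lesssim(k+1)^{d^2}$ by \eqref{eq:inv}. Since $\sum_k(k+1)^{d^2}\theta^k$ converges we obtain the first of the relations
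\begin{equation}\label{eq:sides}V_n\lesssim V_ne\Omega+f\Omega,\qquad V_n\lesssim\Omega eV_n+\Omega f,\end{equation}
and the mirror image of the argument gives the second. As $ef=fe=0$, it follows that $eV_n\lesssim W_n\Omega$ and $V_ne\lesssim\Omega W_n$. Hence
\[W_{n+m}\simeq eV_nV_me\lesssim W_n\Omega V_me\simeq W_nV_me=W_nW_m\lesssim W_{n+m}.\]
Also $a_n\lesssim\|V_ne\|+1\lesssim\|W_n\|+1$ by \eqref{eq:sides}, while $1\leq\|g_n\|\lesssim\|W_n\|\lesssim a_n$. Finally $U\simeq g_1U\lesssim W_1\lesssim U$, so $W_{n+1}\simeq W_nW_1\simeq W_nW_0\simeq W_n$.
\end{proof}

In particular $a_{n+1}\simeq a_n$, which recovers \cite[Theorem 4]{VM}.

\begin{lemma}\label{le:max}
For $1\leq n\leq N$ we have $a_N^*\lesssim(N/n)^{\ell-1}a_n^*$.
\end{lemma}
\begin{proof}
Write a nonempty product of length at most $N$ as $P_1\cdots P_m$, where $m\lesssim N/n$ and each $P_i$ has length between $1$ and $\lceil n/d\rceil$. Substitute $P_i=\sigma(P_i)+y_i$, where $y_i\in\cN$, and expand. The nonzero terms have the form $s_0y_{i_1}s_1\cdots y_{i_k}s_k$ with $k<d$. Here $s_t$ is the image under $\sigma$ of a product of $m_t\geq0$ consecutive factors $P_i$, and $m_0+\cdots+m_k=m-k$.

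Now substitute $s_t=es_t+fs_t$ and expand again. A term in which more than $\ell$ indices $t$ receive $e$ has a factor in $\cR^\ell$, and so vanishes. By Lemma \ref{le:alg}(i), \eqref{eq:V} and the identity $y_i=P_i-\sigma(P_i)$, any other term has norm at most a constant times
\[a^*_{(d-1)\lceil n/d\rceil}\prod_{t\text{ receiving }f}\theta^{m_t}\lesssim a_n^*\prod_{t\text{ receiving }f}\theta^{m_t}.\]
Once the $m_t$ are chosen for the indices receiving $f$, there are at most $(m+1)^{\ell-1}$ choices for the others, because their sum is prescribed. Summing the geometric series completes the proof.
\end{proof}

If $\ell=1$ then Lemma \ref{le:max} shows that $a_n\simeq1$.

\section{Marginal instability rate sequences on a single scale}

The main result of this section is the following.

\begin{theorem}\label{th:poly}
Let $\A\subset M_d(\R)$ be compact and nonempty, with $\varrho(\A)=1$ and with $\ell\geq2$ critical quotients. Then there are constants $C,\kappa>0$ such that for every $N\geq1$ there is a complex polynomial $p_N$ of degree at most $\ell-2$ satisfying
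\[C^{-1}\left(\frac nN\right)^\kappa|p_N(n)|\leq a_n\leq C|p_N(n)|\qquad\text{for all }1\leq n\leq N.\]
In particular $a_n\simeq|p_N(n)|$ for $N/2\leq n\leq N$, uniformly in $N$.
\end{theorem}

Define $J_n:=g_n^{-1}W_n$. Since $g_nU\lesssim W_n$ and $\sigma(g_n)=e$, we have
\[U\lesssim J_n,\qquad\sigma(J_n)\lesssim U.\]
One may think of $g_n$ as a drift which all products of length $n$ undergo, and of $J_n$ as the freedom which remains to the switching law. We will show that the freedom changes by only a bounded factor on each scale, and that the drift may be replaced by a unipotent one-parameter group. The first step is to prove that $J_n$ is almost closed under multiplication. This step is valid for all $\ell\geq1$.

\begin{proposition}\label{pr:J}
For all $n\geq0$ we have $J_nJ_n\simeq J_n$ and $W_n=g_nJ_n\simeq J_ng_n$.
\end{proposition}
\begin{proof}
Put $t:=\ell(2\ell-1)$, $m:=\lfloor n/t\rfloor$, $g:=g_m$ and $M:=J_m$. By Lemma \ref{le:W} we have $W_n\simeq W_m^t$. Let $\alpha$ be the automorphism $x\mapsto g^{-1}xg$ of $\cB$. The map $\alpha-\mathrm{id}$ sends $\cB$ into $\cR$ and $\cR^i$ into $\cR^{i+1}$, so $(\alpha-\mathrm{id})^\ell=0$. For any integers $i,j$ the map $\alpha^i$ is therefore a linear combination of $\alpha^j,\ldots,\alpha^{j+\ell-1}$, with coefficients depending only on $i-j$ and $\ell$. Consequently the disc
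\[L:=M+\alpha(M)+\cdots+\alpha^{\ell-1}(M)\]
satisfies $\alpha^j(L)\simeq L$ for bounded $j$. Since $e\lesssim\alpha^i(M)$ for every $i$, we deduce that for bounded $j$
\begin{equation}\label{eq:L}\alpha^j(M)\lesssim L\simeq\alpha^j(L)\lesssim\alpha^{j+\ell-1}(M)\cdots\alpha^{j+1}(M)\alpha^j(M).\end{equation}

We have $\sigma(L)\lesssim U\lesssim L$. Each $x\in L$ is thus the sum of a bounded element $\sigma(x)\in\cB$ and an element $x-\sigma(x)\in\cR$ satisfying $x-\sigma(x)\lesssim L$. Expand a product of a bounded number of elements of $L$ in this way. A nonzero term has at most $\ell-1$ factors of the second kind. Its other factors merge into at most $\ell$ bounded elements of $\cB$, each of which is $\lesssim L$. Since also $e\lesssim L$, the disc $J:=L^{2\ell-1}$ satisfies $L^i\simeq J$ for every bounded $i\geq2\ell-1$. In particular $JJ\simeq J$, and moreover $\alpha^j(J)\simeq J$ for bounded $j$. Applying \eqref{eq:L} to the $2\ell-1$ consecutive groups of $\ell$ factors in the following product, we obtain
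\[W_n\simeq(gM)^t=g^t\alpha^{t-1}(M)\cdots\alpha(M)M\simeq g^tJ\simeq Jg^t.\]

By \eqref{eq:inv} and the relation $JJ\simeq J$,
\begin{equation}\label{eq:unit}u\in e+\cR\text{ and }u\lesssim J\quad\Longrightarrow\quad u^{-1}\lesssim J\text{ and }uJ\simeq J\simeq Ju.\end{equation}
Since $g_n\lesssim W_n$, this applies to $u=g^{-t}g_n$ and to $u=g_ng^{-t}$, and gives $W_n\simeq g_nJ\simeq Jg_n$. Hence $J_n\simeq J$ and the proposition follows.
\end{proof}

As $J_n\simeq J$, the implication \eqref{eq:unit} holds for each of the discs $J_n$. We next compare different lengths.

\begin{lemma}\label{le:scales}
For $0\leq n\leq N$ we have $J_n\lesssim J_N$, $J_{2N}\lesssim J_N$ and $g_nJ_N\simeq J_Ng_n$. If $j$ is bounded and $0\leq n_1,\ldots,n_j\leq N$, then
\begin{equation}\label{eq:prod}g_{n_1}\cdots g_{n_j}J_N\simeq W_{n_1+\cdots+n_j}J_N.\end{equation}
\end{lemma}
\begin{proof}
Proposition \ref{pr:J} gives $J_nW_n\simeq W_n\simeq W_nJ_n$, so by Lemma \ref{le:W}
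\begin{equation}\label{eq:absorb}J_nW_m\simeq W_m\simeq W_mJ_n\qquad\text{whenever }n\leq m.\end{equation}
Taking $m=N$ and cancelling $g_N$ gives $J_nJ_N\simeq J_N\simeq J_NJ_n$, whence $J_n\lesssim J_N$. We have $W_{2N}\simeq W_N^2\simeq J_Ng_N^2$, so cancelling $g_N^2$ in $J_{2N}W_{2N}\simeq W_{2N}$ gives $J_{2N}J_N\simeq J_N$. Hence $J_{2N}\lesssim J_N$.

Next, $W_nJ_N\simeq g_nJ_N$ and $J_NW_n\simeq J_Ng_n$, so that
\[W_{n+N}\simeq g_nJ_Ng_N\simeq g_NJ_Ng_n.\]
By \eqref{eq:absorb} this disc absorbs $J_N$ on either side. Cancelling $g_N$ we find that $g_nJ_N\simeq J_Ng_nJ_N\simeq J_Ng_n$. Finally, \eqref{eq:prod} follows by induction on $j$ from the relations $W_nJ_N\simeq g_nJ_N\simeq J_Ng_n$.
\end{proof}

Let $X_n:=\log g_n\in\cR$; all of the power series used here terminate. The following lemma rests on the doubling argument for approximately additive functions which goes back to Hyers \cite{Hy}.

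\begin{lemma}\label{le:flow}
Let $N\geq1$ and $G(t):=\exp(tX_N/N)$. Then $g_nJ_N\simeq G(n)J_N$ for $0\leq n\leq N$.
\end{lemma}
\begin{proof}
Let $n,m\geq0$ with $n+m\leq N$. The function
\[u(t):=\exp(-tX_{n+m})\exp(tX_n)\exp(tX_m)\]
is a polynomial of degree less than $\ell$. For $j=0,\ldots,\ell-1$ we have $g_n^jg_m^jJ_N\simeq g_{n+m}^jJ_N$ by \eqref{eq:prod}, and so $u(j)\lesssim J_N$. The derivative $u'(0)$ is a fixed linear combination of these values. Thus, if $|\cdot|_N$ is the norm on $\cB$ with unit ball $J_N$,
\[|X_n+X_m-X_{n+m}|_N\leq C_0\]
for a constant $C_0$ independent of $n,m,N$.

Put $Y_n:=(n/N)X_N-X_n$ and $\mu:=\max_{0\leq n\leq N}|Y_n|_N$. If $n\leq N/2$ then $2|Y_n|_N\leq|Y_{2n}|_N+C_0\leq\mu+C_0$. If $n>N/2$ then, since $Y_N=0$, we have $|Y_n|_N\leq|Y_{N-n}|_N+C_0\leq(\mu+3C_0)/2$. Hence $\mu\leq3C_0$, that is, $Y_n\lesssim J_N$.

Now consider
\[y(t):=\exp(-tX_n)Y_n\exp(tX_n),\qquad v(t):=\exp(-tX_n)\exp(t(X_n+Y_n)).\]
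The polynomial $y$ takes values in $\cR$ and has degree less than $\ell$. Lemma \ref{le:scales} gives $y(j)=g_n^{-j}Y_ng_n^j\lesssim J_N$ for $j=0,\ldots,\ell-1$, so by interpolation $y(t)\lesssim J_N$ uniformly for $t\in[0,1]$. Since $v'=yv$ and $v(0)=e$,
\[v(1)=e+\sum_{i=1}^{\ell-1}\int_{1\geq t_1\geq\cdots\geq t_i\geq0}y(t_1)\cdots y(t_i)\,dt_1\cdots dt_i\lesssim J_N.\]
As $G(n)=g_nv(1)$, the lemma follows from \eqref{eq:unit}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:poly}]
Iterating $J_{2n}\lesssim J_n$ and using the first assertion of Lemma \ref{le:scales}, we find $\kappa_0\geq0$ such that $(n/N)^{\kappa_0}J_N\lesssim J_n\lesssim J_N$ for $1\leq n\leq N$. Multiplying by $g_n$ and applying Lemmas \ref{le:W} and \ref{le:flow} gives
\begin{equation}\label{eq:almost}(n/N)^{\kappa_0}\|G(n)J_N\|\lesssim a_n\lesssim\|G(n)J_N\|.\end{equation}

Since $\sigma(J_N)\lesssim U\lesssim J_N$ we have $J_N\simeq U+(J_N\cap\cR)$. Among the bases of $\cR$ contained in $J_N$ choose one, $(y_i)$, whose determinant has the largest modulus. By Cramer's rule every element of $J_N\cap\cR$ has coordinates in $[-1,1]$ with respect to this basis. Write $G(t)=e+(t/N)H(t)$. Because $\|G(n)\|\geq1$, we obtain
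\[\|G(n)J_N\|\simeq\|G(n)\|+\sum_i\|G(n)y_i\|\simeq1+\frac nN\|H(n)\|+\sum_i\|G(n)y_i\|.\]
As $\cR^\ell=0$, the matrix polynomials $H(t)$ and $G(t)y_i$ have degree at most $\ell-2$. Let $q(t)$ be $1$ plus the sum of the squares of all their entries. Then
\[(n/N)\sqrt{q(n)}\lesssim\|G(n)J_N\|\lesssim\sqrt{q(n)}.\]
The polynomial $q$ is positive on $\R$. Taking one root from each conjugate pair, we may write $q=|p_N|^2$ on $\R$ with $\deg p_N\leq\ell-2$. By \eqref{eq:almost} the theorem holds with $\kappa:=\kappa_0+1$.
\end{proof}

\section{Regularity outside a small set}

Remez's inequality \cite{Re} bounds a polynomial on an interval in terms of its values on a subset of given measure. Theorem \ref{th:poly} yields an inequality of the same kind for matrix products, and limits how often $a_n$ can be much smaller than $a_n^*$. By a \emph{dyadic interval} we mean the set of integers in $(M/2,M]$, where $M\in\{1,2,4,\ldots\}$.

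\begin{theorem}\label{th:remez}
Let $\A$ be as in Theorem \ref{th:poly}. There is $C>0$ such that the following hold.
\begin{enumerate}[(a)]
\item For every $N\geq1$ and every nonempty $Z\subseteq\{1,\ldots,N\}$,
\[a_N^*\leq C\left(\frac N{\#Z}\right)^{\ell-1}\max_{n\in Z}a_n.\]
\item If $\ell=2$ then $a_n\simeq a_n^*$. If $\ell\geq3$ then for all $\varepsilon>0$ and $N\geq1$,
\[\#\{1\leq n\leq N\colon a_n\leq\varepsilon a_n^*\}\leq C\varepsilon^{1/(\ell-2)}N.\]
\item For each fixed $\delta>0$ the set $\{1\leq n\leq N\colon a_n\leq n^{-\delta}a_n^*\}$ meets only $O(\log\log N)$ dyadic intervals as $N\to\infty$.
\end{enumerate}
\end{theorem}

The exponent in (a) is optimal, as is shown by a unipotent Jordan block of size $\ell$ with $Z$ an initial segment. If $a_n>\varepsilon a_n^*$ then $a_n>\varepsilon a_m$ for all $m\leq n$, and $a_{mn}\lesssim\varepsilon^{-1}m^{\ell-1}a_n$ for all $m\geq1$ by Lemma \ref{le:max}. By (b), therefore, the two regularity properties of \cite{VM} hold when $\ell\leq2$, and in general they hold outside a set of arbitrarily small upper density. We will see in \S6 that (c) is optimal.

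\begin{proof}
Put $k:=\ell-2$. If $\deg p\leq k$ and the points $t_0,\ldots,t_k\in[0,M]$ are at mutual distance at least $s$, then Lagrange's interpolation formula gives
\begin{equation}\label{eq:lagrange}\max_{[0,M]}|p|\leq(k+1)(M/s)^k\max_i|p(t_i)|.\end{equation}
We claim that for every nonempty subset $Z$ of a dyadic interval $(M/2,M]$,
\begin{equation}\label{eq:block}a_M^*\lesssim(M/\#Z)^k\max_{n\in Z}a_n.\end{equation}
For $k=0$ this is immediate from Theorem \ref{th:poly}, and for bounded $M$ it is trivial. Suppose that $k\geq1$ and $M\geq2k+2$. If $\#Z>k$ then $Z$ contains $k+1$ points at mutual distance at least $\lfloor(\#Z-1)/k\rfloor\geq\#Z/(2k)$, and we apply \eqref{eq:lagrange} to $p_M$ at these points. If $\#Z\leq k$ we apply it instead at $k+1$ consecutive points of the dyadic interval, one of which lies in $Z$, and use $a_{n+1}\simeq a_n$. This proves the claim.

To prove (a) we may suppose that $N$ is a power of $2$. Define $\Lambda>0$ by $\max_{n\in Z}a_n=(\Lambda/N)^{k+1}a_N^*$; we must show that $\#Z\lesssim\Lambda$. The dyadic intervals with $M<\Lambda$ together contain fewer than $\Lambda$ integers. If $\Lambda\leq M\leq N$ and $Z_M:=Z\cap(M/2,M]$ is nonempty, then Lemma \ref{le:max} and \eqref{eq:block} give
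\[(M/N)^{k+1}a_N^*\lesssim a_M^*\lesssim(M/\#Z_M)^k(\Lambda/N)^{k+1}a_N^*.\]
For $k=0$ this forces $M\lesssim\Lambda$. For $k\geq1$ it gives $\#Z_M\lesssim\Lambda(\Lambda/M)^{1/k}$. In either case summation over $M$ yields $\#Z\lesssim\Lambda$.

For $k=0$, statement (b) is \eqref{eq:block} applied to a singleton. For $k\geq1$, \eqref{eq:block} shows that at most $O(\varepsilon^{1/k}M)$ integers $n\in(M/2,M]$ satisfy $a_n\leq\varepsilon a_n^*$, and we sum over $M\leq2N$.

For (c), list the dyadic intervals which contain a solution of $a_n\leq n^{-\delta}a_n^*$, and select a solution from every second interval in the list. We obtain $n_1<n_2<\cdots$ with $n_{i+1}\geq2n_i$. Put $M:=n_{i+k}$ and apply \eqref{eq:lagrange} to $p_M$ at $n_i,\ldots,n_{i+k}$. By Theorem \ref{th:poly},
\[a_M^*\lesssim(M/n_i)^{k+\kappa}\max_{i\leq j\leq i+k}a_{n_j}\leq(M/n_i)^{k+\kappa}n_i^{-\delta}a_M^*.\]
Thus $n_{i+k}\gtrsim n_i^{1+\delta/(k+\kappa)}$. Either the list is finite or $\log n_i$ grows at least exponentially in $i$, and (c) follows.
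\end{proof}

\section{Reduction to pairs of matrices}

The usual way to replace a finite set of matrices by a pair, used by Jungers and Blondel \cite{JB} and adapted in \cite{VM}, spends several steps of the new system on each step of the old. This slows time by a constant factor. The slowing is harmless for regular sequences, but it would displace a fall in $(a_n)$. We compensate by first speeding the system up, which Proposition \ref{pr:J} allows us to do by any factor using an alphabet of fixed size.

\begin{theorem}\label{th:pairs}
Let $\A\subset M_d(\R)$ be finite with $\varrho(\A)=1$. Then there is a pair of real square matrices $\B=\{B_0,B_1\}$ with $\varrho(\B)=1$ whose marginal instability rate sequence satisfies $b_n\simeq a_n$. If the elements of $\A$ are rational then $B_0$ and $B_1$ may be taken rational.
\end{theorem}
\begin{proof}
Let $\Sigma:=\A^{\ell+1}$ be the set of $(\ell+1)$-tuples of elements of $\A$, and fix $r\geq2$ with $2^r\geq\#\Sigma$. Multiplying coordinatewise, a word $w$ of length $n$ over $\Sigma$ determines products $P_0(w),\ldots,P_\ell(w)\in\A_n$, and every such tuple of products arises. Let $\cF$ be the vector space of functions on words spanned by the entries of the maps
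\begin{equation}\label{eq:words}w\mapsto Y_0P_{j_1}(w)Y_1P_{j_2}(w)\cdots P_{j_r}(w)Y_r,\qquad Y_i\in\cA,\quad 0\leq j_i\leq\ell.\end{equation}
By multilinearity $\cF$ is finite-dimensional, and has a basis $(\varphi_i)$ consisting of entries of maps \eqref{eq:words} in which $Y_0,\ldots,Y_r\in\bigcup_m\A_m$. For every word $u$, the space $\cF$ is invariant under both of the substitutions $w\mapsto uw$ and $w\mapsto wu$.

As in the realisation theory of Sch\"utzenberger \cite{Sc}, define $(\pi(w)\varphi)(u):=\varphi(uw)$, so that $\pi(ww')=\pi(w)\pi(w')$. We regard $\pi(w)$ as a matrix in the basis $(\varphi_i)$. If $\A$ is rational then the $\varphi_i$ take rational values, and so these matrices are rational. We have
\[\|\pi(w)\|\simeq\max_i|\varphi_i(w)|.\]
Indeed, $\varphi_i(w)$ is the value of $\pi(w)\varphi_i$ at the empty word. Conversely, the maximum of $|\varphi(u)|$ over a suitable finite set of words $u$ is a norm on $\cF$, and for each such $u$ the function $w\mapsto\varphi_i(uw)$ is a fixed linear combination of the basis functions.

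We claim that
\begin{equation}\label{eq:speed}\max_{|w|=n}\|\pi(w)\|\simeq a_{rn}.\end{equation}
The upper bound follows from \eqref{eq:V}. For the lower bound, Proposition \ref{pr:J} gives $W_{rn}\simeq W_n^r\simeq W_ng_n^{r-1}$. Hence there are $P\in\A_n$ and $Y\in\Omega$ such that $\|ePYg_n^{r-1}\|\gtrsim a_{rn}$. Choose $w$ of length $n$ with $P_0(w)=P$ and $P_j(w)=Q_j$ for $1\leq j\leq\ell$, where the $Q_j$ are those of Lemma \ref{le:alg}(iii). Then $ePYg_n^{r-1}$ is a sum of a bounded number of expressions \eqref{eq:words} with bounded $Y_i$. Its entries are therefore linear combinations of the numbers $\varphi_i(w)$ with bounded coefficients, and \eqref{eq:speed} follows.

Choose a surjection $\tau\colon\{0,1\}^r\to\Sigma$. For $i=0,1$ let $B_i$ be the following block matrix, with rows and columns indexed by the binary words $u$ of length less than $r$. If $|u|<r-1$ then block $(u,ui)$ is the identity. If $|u|=r-1$ then block $(u,\varnothing)$ is $\pi(\tau(ui))$. All other blocks are zero.

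Row $u$ of $B_{i_1}\cdots B_{i_n}$ has at most one nonzero block. This block is $\pi(w)$, where $w$ is obtained by cutting $ui_1\cdots i_n$ into pieces of length $r$, discarding the remainder and applying $\tau$ to each piece. The length of $w$ is $\lfloor n/r\rfloor$ or $\lfloor n/r\rfloor+1$, and every word of the former length occurs in row $\varnothing$ of some product. By \eqref{eq:speed} and the relation $a_{n+1}\simeq a_n$ we conclude that $b_n\simeq a_n$. In particular $\varrho(\B)=1$.
\end{proof}

\section{Examples with a prescribed polynomial shape}

We now prove that no polynomial can be excluded from Theorem \ref{th:poly} when the dimension is unrestricted.

\begin{theorem}\label{th:shapes}
Let $k\geq1$ and let $p$ be a complex polynomial of degree at most $k$. Put $R:=2k+6$ and $N_j:=R^{R^j}$. Then there exist a constant $C>0$ and a pair of real matrices with joint spectral radius $1$ whose marginal instability rate sequence satisfies
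\[C^{-1}\left|p\left(\frac n{N_j}\right)\right|-O\left(N_j^{-1/R}\right)\leq\frac{a_n}{N_j^{k+1}}\leq C\left|p\left(\frac n{N_j}\right)\right|+O\left(N_j^{-1/R}\right)\]
as $j\to\infty$, uniformly for $n/N_j$ in any fixed compact subset of $(0,\infty)$. If $p$ has rational coefficients then the matrices may be taken rational.
\end{theorem}

The case $k=1$, $p(t)=t-1$ answers both parts of \cite[Question 1]{VM}.

\begin{corollary}\label{co:no}
There is a pair of rational matrices with joint spectral radius $1$ such that, for $N_j=8^{8^j}$,
\[a_{N_j/2}\simeq a_{2N_j}\simeq N_j^2\qquad\text{and}\qquad a_{N_j}\lesssim N_j^{15/8}.\]
Its marginal instability rate sequence is neither weakly increasing nor weakly upper regularly varying.
\end{corollary}

The number of $j$ with $N_j\leq N$ is of order $\log\log N$, so Theorem \ref{th:remez}(c) cannot be improved in general.

Our starting point is the balance between a small gain and a smaller loss which underlies the examples of \cite{GZ,PJ}. As in \cite[\S3]{CS}, we generate the gains and losses from decaying modes which are read off by a matrix of rank two. We add two ingredients. The first is a penalty which leaves only one efficient way to grow on the scale $N_j$, so that the switching law cannot alter the ratios between several growing quantities. The second is a matrix entry which combines these quantities with powers of the elapsed time, so that it cancels at the same moments for every switching law.

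Put $r:=k+3=R/2$. For a word $u$ in the letters $\mathtt a,\mathtt b$, let $x(u)$ be the number of occurrences of $\mathtt a$, let $z(u):=R^{2|u|}$, and define
\[\varepsilon(u):=\frac12\left(\frac1{z(u)^{k+2}}+\frac{(|u|-R^{x(u)})^2}{z(u)}\right),\qquad\gamma_i(u):=\frac1{z(u)^{i+1}}\quad(0\leq i\leq k).\]
Both $|u|$ and $R^{x(u)}$ lie in $[0,R^{|u|}]$, so $0<\varepsilon(u)\leq1$. Let $v(u)$ be the column vector whose entries are the values at $u$ of
\[1,\ z^{-1},\ \ldots,\ z^{-(k+2)},\quad|u|z^{-1},\quad|u|^2z^{-1},\quad R^xz^{-1},\quad|u|R^xz^{-1},\quad R^{2x}z^{-1}.\]
All of these lie in $[0,1]$. There are rational matrices $M_{\mathtt a},M_{\mathtt b}$ such that $v(\mathtt au)=M_{\mathtt a}v(u)$ and $v(\mathtt bu)=M_{\mathtt b}v(u)$ for all $u$. Restrict them to the span of the vectors $v(u)$, and work in a basis chosen from among those vectors. The products $M_u$ are then rational and uniformly bounded, because $M_uv(u')=v(uu')$. Writing $v:=v(\varnothing)$, there are rational row vectors $\xi,\zeta,\eta_i$ such that
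\[\xi M_uv=1,\qquad\zeta M_uv=1-\varepsilon(u),\qquad\eta_iM_uv=\gamma_i(u)\]
for all $u$. Introduce a third letter $\mathtt c$, and for $0\leq i\leq k$ set
\[\rho_i(\mathtt a):=\begin{pmatrix}M_{\mathtt a}&0\\0&M_{\mathtt a}\end{pmatrix},\quad\rho_i(\mathtt b):=\begin{pmatrix}M_{\mathtt b}&0\\0&M_{\mathtt b}\end{pmatrix},\quad\rho_i(\mathtt c):=\begin{pmatrix}v\zeta&v\eta_i\\0&v\xi\end{pmatrix}.\]
Extend $\rho_i$ multiplicatively to words $w$ in the three letters, and write
\[\rho_i(w)=\begin{pmatrix}B(w)&S_i(w)\\0&D(w)\end{pmatrix}.\]
The diagonal blocks do not depend on $i$. In the next lemma all constants depend only on $k$.

\begin{lemma}\label{le:lock}
For every word $w$ we have $\|B(w)\|\lesssim1$ and $\|D(w)\|\simeq1$. Let $j\geq2$, $N:=N_j$ and $y:=N^{1/r}$. To each word $w$ with $|w|\leq N^2$ one can assign a number $s(w)\in[0,2y^{k+1}]$ such that
\begin{equation}\label{eq:lock}y^iS_i(w)=s(w)D(w)+O\left(y^{k+1/2}\right)\qquad(0\leq i\leq k).\end{equation}
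Moreover there is $n_j=o(N_j)$ such that for every $n$ with $n_j\leq n\leq N^2$, some word of length $n$ has $s(w)\geq y^{k+1}$.
\end{lemma}
\begin{proof}
If $\mathtt c$ does not occur in $w$ then $B(w)=D(w)=M_w$ and $S_i(w)=0$, and we take $s(w):=0$. Otherwise write $w=u_0\mathtt cu_1\mathtt c\cdots\mathtt cu_{m+1}$, where $m\geq0$ and the $u_t$ are possibly empty words in $\mathtt a,\mathtt b$. Put $\omega_t:=\prod_{1\leq t'<t}(1-\varepsilon(u_{t'}))$. Direct multiplication gives
\[B(w)=\omega_{m+1}M_{u_0}v\zeta M_{u_{m+1}},\qquad D(w)=M_{u_0}v\xi M_{u_{m+1}},\]
\begin{equation}\label{eq:S}S_i(w)=\left(\sum_{t=1}^m\omega_t\gamma_i(u_t)\right)D(w)+\omega_{m+1}M_{u_0}v\eta_iM_{u_{m+1}}.\end{equation}
Thus $B(w)$, $D(w)$ and the last term of \eqref{eq:S} are bounded. In all cases $\xi D(w)v=1$, so $\|D(w)\|\simeq1$. By telescoping,
\begin{equation}\label{eq:tele}\sum_{t=1}^m\omega_t\varepsilon(u_t)=1-\omega_{m+1}\leq1.\end{equation}

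Call $u$ \emph{admissible} if $|u|=R^{x(u)}$. For such a word $z(u)=N_{x(u)+1}^{1/r}$, so that $z(u)\leq y^{1/R}$, or $z(u)=y$, or $z(u)\geq y^R=N^2$. We divide the sum in \eqref{eq:S} into four parts.

If $u_t$ is not admissible then $\gamma_i(u_t)\leq z(u_t)^{-1}\leq2\varepsilon(u_t)$. By \eqref{eq:tele} these terms total at most $2$. If $u_t$ is admissible and $z(u_t)\leq y^{1/R}$ then $\gamma_i(u_t)\leq2z(u_t)^{k+1}\varepsilon(u_t)\leq2y^{1/2}\varepsilon(u_t)$, and these terms total at most $2y^{1/2}$. The admissible words with $z(u_t)\geq N^2$ contribute at most $|w|/N^2\leq1$.

The remaining terms total $y^{-i}s(w)$, where we define $s(w):=y^{-1}\sum\omega_t$, the sum being over the $t\in\{1,\ldots,m\}$ for which $u_t$ is admissible and $z(u_t)=y$. For these $t$ we have $\varepsilon(u_t)=1/(2y^{k+2})$, so \eqref{eq:tele} gives $s(w)\leq2y^{k+1}$. This proves \eqref{eq:lock}.

Finally let $u$ be a word of length $R^{j-1}$ with $x(u)=j-1$, so that $u$ is admissible and $z(u)=y$. Put $m:=2y^{k+2}$ and
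\[n_j:=1+m(|u|+1)=O(y^{k+2}\log y)=o(N_j).\]
For $n_j\leq n\leq N^2$ the word $w:=\mathtt c(u\mathtt c)^m\mathtt b^{n-n_j}$ has length $n$, and
\[s(w)=y^{-1}m\left(1-(1-1/m)^m\right)\geq y^{k+1}.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:shapes}]
By Theorem \ref{th:pairs} it is enough to construct a finite set with the required properties. Suppose first that $p(t)=\sum_{i=0}^kc_it^i$ has real coefficients. Let $T_i$ be the upper triangular matrix with entries $\binom\nu\mu$, where $0\leq\mu\leq\nu\leq i$. The $(\mu,\nu)$ entry of $T_i^n$ is $\binom\nu\mu n^{\nu-\mu}$. The map
\[\Phi_i(w):=\rho_i(w)^{\otimes r}\otimes T_i^{|w|}\]
is multiplicative. The space on which it acts splits into summands indexed by $\{1,2\}^r\times\{0,\ldots,i\}$, and in lexicographic order $\Phi_i(w)$ is block upper triangular. Grouping together all summands other than the first and the last, we have
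\[\Phi_i(w)=\begin{pmatrix}B(w)^{\otimes r}&E_i(w)&|w|^iS_i(w)^{\otimes r}\\0&H_i(w)&E_i'(w)\\0&0&D(w)^{\otimes r}\end{pmatrix}.\]
We join these matrices along their common first and last diagonal blocks. Suppressing the argument $w$ in the blocks, define
\[\Phi(w):=\begin{pmatrix}B^{\otimes r}&c_0E_0&\cdots&c_kE_k&\sum_{i=0}^kc_i|w|^iS_i^{\otimes r}\\&H_0&&&E_0'\\&&\ddots&&\vdots\\&&&H_k&E_k'\\&&&&D^{\otimes r}\end{pmatrix},\]
where blank blocks are zero. Then $\Phi(ww')=\Phi(w)\Phi(w')$. In the upper right corner this identity is the linear combination, with coefficients $c_i$, of the corresponding identities for the $\Phi_i$, and every other block involves just one $\Phi_i$.

Let $\A:=\{\Phi(\mathtt a),\Phi(\mathtt b),\Phi(\mathtt c)\}$, which is rational if $p$ is. Its products grow at most polynomially, since $\|S_i(w)\|\lesssim|w|$, and their norms are bounded below because $\|D(w)\|\simeq1$. Hence $\varrho(\A)=1$.

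Fix $K>1$, let $N=N_j=y^r$ with $j$ large, and let $w$ have length $n\in[N/K,KN]$. In what follows the constants in $O(\cdot)$ may depend on $K$ and $p$. By \eqref{eq:lock} we have $\|S_i(w)\|\lesssim y^{k+1-i}$, and we note that
\[(y^{k+1-i})^rN^i=N^{k+1},\qquad y^{k+1-i}\geq y.\]
Apart from the upper right corner, every block of $\Phi_i(w)$ in the original splitting either has fewer than $r$ tensor factors equal to $S_i(w)$, or carries a power of $n$ less than $i$. Every such block therefore has norm $O(N^{k+1}/y)$. Taking the $r$th tensor power of \eqref{eq:lock} gives
\[N^iS_i(w)^{\otimes r}=s(w)^rD(w)^{\otimes r}+O\left(N^{k+1}y^{-1/2}\right).\]
Multiply by $c_i(n/N)^i$ and sum over $i$ to obtain the corner of $\Phi(w)$. Since $y^{-1/2}=N^{-1/R}$, we conclude that
\begin{equation}\label{eq:final}\|\Phi(w)\|=|p(n/N)|\,s(w)^r\|D(w)\|^r+O\left(N^{k+1-1/R}\right)\end{equation}
uniformly over all words of length $n$. By Lemma \ref{le:lock}, for large $j$ the maximum of $s(w)^r\|D(w)\|^r$ over these words is comparable to $N^{k+1}$, with constants depending only on $k$. This proves the theorem for real $p$.

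For complex $p$, take the direct sum of the maps $\Phi$ belonging to its real and imaginary parts. Then \eqref{eq:final} holds with $\max\{|\operatorname{Re}p|,|\operatorname{Im}p|\}$ in place of $|p|$, and the result follows in the same way.
\end{proof}

\section{Conclusions}

Across many scales a marginal instability rate sequence need not resemble a polynomial, as the examples of \cite{CS,Mo22,PJ,VM} show. On each single scale, however, it is comparable to the modulus of a polynomial of bounded degree, and every polynomial can appear. Failures of monotonicity occur only near the roots of these polynomials, which is why they are possible and also why they are rare.

We have not characterised marginal instability rate sequences completely. In particular, Theorem \ref{th:shapes} describes a fall only down to its error term, and we do not know how steep the bottom of a fall can be.

\begin{question}
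If $(a_n)$ is a marginal instability rate sequence, is $\limsup_{n\to\infty}a_{n+m}/a_n$ bounded independently of $m$?
\end{question}

We have made no attempt to economise on dimension in \S6, and we do not claim that the degree $\ell-2$ in Theorem \ref{th:poly} is attained. By Theorem \ref{th:remez}(b), a sequence which is not weakly increasing requires at least three critical quotients.

\begin{question}
What is the least dimension in which a marginal instability rate sequence can fail to be weakly increasing?
\end{question}

Finally, Theorem \ref{th:pairs} shows that all finite cardinalities greater than one give the same sequences up to bounded factors. Its proof does not apply to infinite sets.

\begin{question}
Is the marginal instability rate sequence of every compact set, including one which is not weakly increasing, comparable to that of a pair?
\end{question}

\end{document}
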